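\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Inv}{\mathrm{INV}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
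\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bO}{\mathbf{0}}
\newcommand{\bOm}{\mathbf{\Omega}}

\begin{document}

\title{Repeated Rank-$K$ Regularization: Randomized Inversion of Ill-Conditioned MIMO Channels at Iterative Depth and Direct-Method Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative matrix inversion suits parallel hardware, but it pays for its small depth with arithmetic. An $N\times N$ Gram matrix with condition number $\kappa$ takes on the order of $\log\kappa$ full matrix products, where a direct method needs the work of a constant number. This paper removes the extra factor with a randomized method, termed repeated rank-$K$ regularization (RR-$K$R). The method is given a positive definite matrix, a target residual $\epsilon$, and a number $\ell$ with $\log_2(N\kappa/\epsilon)\le\ell\le N^{1/3}$. With probability $1-O(1/\ell)$, it finishes in at most $\frac12\log_2\kappa+O(\sqrt\ell\log\ell)$ rounds of matrix products and $O(N^\omega)$ operations in total, where $\omega>2$ is the exponent of the multiplication algorithm used. For $\kappa/\epsilon$ polynomial in $N$, this gives depth $O(\log^2N)$ together with work $O(N^\omega)$. To our knowledge, these two bounds were previously attained only separately. With classical multiplication, exact arithmetic and $\ell=o(N^{1/16})$, at most $(\frac12+o(1))N^3$ multiplications are used, as in Cholesky-based inversion. A variant with a constant factor more work runs on $O(\ell)$-bit numbers. Conversely, for $\kappa=N^a$ with fixed $0<a<2$, the coefficient $\frac12$ in the number of rounds cannot be improved by any scheme that is division-free apart from $N^{o(1)}$ data-dependent scalars and binary decisions. All results are asymptotic.
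\end{abstract}

\section{Introduction}\label{secI}

\IEEEPARstart{C}{hannel} inversion is the main computational task of linear precoding in large multiple-input multiple-output (MIMO) systems. Direct methods are economical in arithmetic, but they pass through $N$ dependent pivot steps for $N$ data streams. The Schulz iteration \cite{Schulz} consists of matrix products only, and the number of its steps is logarithmic in the condition number.

This advantage is expensive on ill-conditioned channels, such as those of symmetric MIMO and extra-large aperture arrays. Wang, Ma and Tafazolli \cite{WMT} report more than $40$ Schulz iterations for $N=512$. Each of these iterations costs more arithmetic than a complete direct inversion.

Their remedy is symmetric rank-$1$ regularization (SR-$1$R). One rank-$1$ term, obtained by power iteration, is designed to remove both extreme eigenvalues of the Gram matrix, and it saves up to $35\%$ of the iterations in their simulations. The remaining excess over direct inversion is accepted in \cite{WMT} as the price of parallelism. The appendix of \cite{WMT} asks for a theory of rank-$K$ regularization. It also points out that SR-$1$R cannot simply be repeated, because a negative eigenvalue keeps growing in modulus.

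This paper shows that a regularization which can be repeated removes the excess altogether. Consider a positive definite $\bA\in\mathbb{C}^{N\times N}$ and a random matrix $\bG=[\bG_1,\dots,\bG_J]\in\mathbb{C}^{N\times N}$, whose column groups have at most $K$ columns each. Starting from $\bR_0=\bA$, repeated rank-$K$ regularization (RR-$K$R) forms
\begin{equation}\label{eqR}
\begin{gathered}
\bR_j\triangleq\bR_{j-1}-\bB_j\bS_j^{-1}\bB_j^H,\\
\bB_j\triangleq\bR_{j-1}\bG_j,\qquad \bS_j\triangleq\bG_j^H\bB_j .
\end{gathered}
\end{equation}
As in \cite{WMT}, the directions $\bB_j$ come from one power step. Here the treated directions are sent to the eigenvalue zero and then discarded, so no negative eigenvalue appears. Only the small \emph{pivots} $\bS_1,\dots,\bS_J$ have to be inverted iteratively.

The pivots are inverted one after another, so one might expect $J$ times as many iterations as before. We show that the total does not grow to leading order. Intuitively, each pivot sees only one slice of the spectrum of $\bA$, and the slices barely overlap. The iterations that $\bA$ would need are therefore shared out among the pivots, where they cost almost nothing.

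Let $\kappa$ be the condition number of $\bA$ and $\epsilon$ the target residual. Suppose that a number $\ell$ with $\log_2(N\kappa/\epsilon)\le\ell\le N^{1/3}$ is known, and take $K=\lceil N/\sqrt\ell\rceil$. The contributions are as follows.

\subsubsection{Splitting of the condition number}
For every such $\bA$, with probability $1-O(1/\ell)$,
\begin{equation}\label{eqSplit}
\sum_{j=1}^J\log_2\kappa(\bS_j)\le\log_2\kappa+O(\sqrt\ell\log\ell).
\end{equation}
No channel model and no knowledge of eigenvectors is needed (\emph{Theorem \ref{thmSplit}}).

\subsubsection{Inversion at iterative depth and direct-method cost}
With probability $1-O(1/\ell)$, RR-$K$R inverts $\bA$ in at most $\frac12\log_2\kappa+O(\sqrt\ell\log\ell)$ rounds, with the work of $O(1)$ matrix products (\emph{Theorem \ref{thmMain}}). With classical products, exact arithmetic and $\ell=o(N^{1/16})$, even the leading constant of the work is that of direct inversion. At a constant factor more work, $O(\ell)$ bits of precision suffice (\emph{Theorem \ref{thmBits}}).

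\subsubsection{Optimality}
For $\kappa=N^a$ with fixed $0<a<2$, the number of rounds is optimal to leading order in the worst case. The comparison is with all division-free schemes that may use $N^{o(1)}$ arbitrary data-dependent scalars and binary decisions (\emph{Theorem \ref{thmLower}}).

\section{System Model, Prior Art, and Problem Analysis}\label{secII}

\subsection{Linear Precoding and Its Cost}
An access point with $M$ antennas serves $N\le M$ streams through a channel $\bH\in\mathbb{C}^{N\times M}$ of rank $N\ge2$. The zero-forcing precoder is $\bH^H\bA^{-1}$, where $\bA=\bH\bH^H$. For $0<\epsilon\le1/2$, we seek $\bX$ with
\begin{equation}\label{eqGoal}
\|\bI-\bA\bX\|\le\epsilon,
\end{equation}
where $\|\cdot\|$ is the spectral norm. The precoder $\bW=\bH^H\bX$ then has residual interference $\|\bI-\bH\bW\|\le\epsilon$. Regularized zero-forcing is covered as well, since $\bA$ may be any positive definite matrix.

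Let $\lambda_0\ge\dots\ge\lambda_{N-1}>0$ be the eigenvalues of $\bA$, and let $\bU$ be a unitary matrix of eigenvectors in the same order. Then $\kappa=\kappa(\bA)=\lambda_0/\lambda_{N-1}$. Throughout, we normalize $\Tr\bA=1$ and assume that an integer $\ell$ is given with
\begin{equation}\label{eqEll}
\log_2(N\kappa/\epsilon)\le\ell\le N^{1/3}.
\end{equation}
It follows that $\ell\ge10$, $N\le2^\ell$, $\epsilon\ge2^{-\ell}$ and $2^{-\ell}\bI\preceq\bA\preceq\bI$, where $\preceq$ is the positive semidefinite order.

The \emph{work} of an algorithm is its number of scalar operations. Its \emph{depth} is the length of the longest chain of dependent operations. A \emph{round} is a batch of mutually independent multiplications, for instance several matrix products side by side, together with the accompanying linear operations.

We fix a bilinear algorithm that multiplies $n\times n$ matrices with work $O(n^\omega)$ and depth $O(\log n)$, where $2<\omega\le3$. The classical algorithm and the recursive algorithms of Strassen type qualify. Each round of RR-$K$R then has depth $O(\log N)$. Arithmetic is exact, except in Section \ref{secBits}. Implied constants may depend on the multiplication algorithm, but not on $\bA$, $N$, $\epsilon$ or $\ell$.

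\subsection{Prior Art Analysis}

\subsubsection{Direct and iterative inversion}
Recursive block elimination has work $O(N^\omega)$ \cite{Strassen} and depth at least $N$. With classical products, a positive definite matrix is inverted with $N^3/2+O(N^2)$ multiplications.

Pan and Reif \cite{PanReif} showed that the Schulz iteration has depth $O(\log^2N)$ on polynomially conditioned matrices, with work $O(N^\omega\log N)$. The Chebyshev scaling of Pan and Schreiber \cite{PanSchreiber} reduces the number of steps to about $\frac12\log_2\kappa$ for positive definite input, but every step remains of full size. Algebraic methods reach depth $O(\log^2N)$ for any $\kappa$ in exact arithmetic \cite{Csanky}. The randomized method of Kaltofen and Pan \cite{KaltofenPan} does so with work $O(N^\omega\log N)$.

\subsubsection{Hybrid methods}
Bailey and Ferguson \cite{Bailey} combined block recursion with Schulz steps. Pan and Preparata \cite{PanPreparata} combined economical and fast algorithms to obtain work-preserving speed-ups. The closest work to ours is that of Sanders, Speck and Steffen \cite{Sanders}, who stop the block recursion early and invert the pivots iteratively. This gives work $O(N^\omega)$ in polylogarithmic depth.

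When $\kappa$ is polynomial in $N$, such a hybrid with $J$ pivots has depth $O(J\log^2N)$ and work $O(N^\omega(1+J^{1-\omega}\log N))$. Table \ref{tab} shows the result of the smallest $J$ that makes this work bound $O(N^\omega)$. We use the same recursion, and our task is to remove the factor $J$ from its depth.

\begin{table}[t]
\centering
\caption{Orders of Work and Depth for $\kappa/\epsilon\le N^{O(1)}$}\label{tab}
\begin{tabular}{l||c|c}
\hline
Method & Work & Depth\\
\hline
Block elimination \cite{Strassen} & $N^\omega$ & at least $N$\\
Schulz \cite{PanReif,PanSchreiber}, SR-$1$R \cite{WMT} & $N^\omega\log N$ & $\log^2N$\\
Kaltofen--Pan \cite{KaltofenPan} (randomized) & $N^\omega\log N$ & $\log^2N$\\
Hybrid of \cite{Sanders}, balanced & $N^\omega$ & $\log^{2+\frac1{\omega-1}}N$\\
RR-$K$R (randomized) & $N^\omega$ & $\log^2N$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Low-rank and randomized preprocessing}
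Optimal low-rank modifications based on exact eigenpairs are studied in \cite{Greif}, and random additive ones in \cite{PanZhao}. The term subtracted in \eqref{eqR} is a Nystr\"om approximation, which is used for preconditioning in \cite{Frangella}. Random low-rank updates also underlie the inversion methods of \cite{Gower}.

Random multipliers are known to make block elimination numerically safe \cite{PanQianYan} and triangular factorizations rank-revealing \cite{DDH}. Our estimate at a single cut follows the rank-revealing argument of \cite{DDH}, with oversampling as in \cite{HMT}. The new point is the joint bound \eqref{eqSplit} over all pivots and its use for parallel inversion.

\subsection{Research Problem and Analysis}
The problem is to attain the depth of the Schulz iteration and the work of direct inversion with one algorithm. A single low-rank regularization does not achieve this. By interlacing, any rank-$K$ modification $\bR$ of $\bA$ has
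\begin{equation}
\kappa(\bR)\ge\lambda_K/\lambda_{N-K-1}.
\end{equation}
For a geometric spectrum, the right-hand side equals $\kappa^{1-2K/(N-1)}$. A rank $K=o(N)$ then removes a vanishing fraction of $\log\kappa$.

Block elimination alone does not achieve it either. If $\bA$ is diagonal and its entries alternate between $\lambda_0$ and $\lambda_{N-1}$, every pivot of order at least two has condition number $\kappa$. The coordinates must first be mixed, and the mixing must be cheap.

\section{RR-$K$R: Feasibility Study}\label{secIII}
This section specifies the random choices in \eqref{eqR} and proves \eqref{eqSplit}.

\subsection{The Mixing Matrix and the Cuts}\label{secMix}
Let $\varrho=C_0\ell^{16}$, where $C_0$ is a sufficiently large absolute constant, and set
\begin{equation}
\bG\triangleq\bI+\tfrac18\bOm .
\end{equation}
The entries of $\bOm$ are independent. If $\varrho\le N$, each entry is zero with probability $1-\varrho/N$, and otherwise uniform on $\{\pm1,\pm\mathrm{i}\}/\sqrt\varrho$. If $\varrho>N$, the entries are $\mathcal{CN}(0,1/N)$.

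Let $K=\lceil N/\sqrt\ell\rceil$, and draw a residue class modulo $K$ uniformly and independently of $\bG$. Its members in $\{1,\dots,N-1\}$ are the \emph{cuts} $k_1<\dots<k_{J-1}$. Put $k_0=0$ and $k_J=N$. The group $\bG_j$ consists of columns $k_{j-1}+1,\dots,k_j$, and $J\le\sqrt\ell+2$.

Suppose that $\bG$ is invertible and define $\bQ\triangleq\bG^H\bA\bG$. Let $\bQ/k$ denote the Schur complement of its leading $k\times k$ block, with $\bQ/0=\bQ$. Induction on \eqref{eqR} gives $\bG^H\bR_j\bG=\bO\oplus(\bQ/k_j)$. Thus $\bS_j$ is the leading block of $\bQ/k_{j-1}$, which is the $j$th pivot of block elimination on $\bQ$. We will use the formula
\begin{equation}\label{eqVar}
\by^H(\bQ/k)\by=\min_{\bx\in\mathbb{C}^k}
\begin{bmatrix}\bx\\ \by\end{bmatrix}^H\bQ\begin{bmatrix}\bx\\ \by\end{bmatrix}.
\end{equation}
It shows that Schur complements and pivots are homogeneous in $\bQ$ and monotone with respect to $\preceq$.

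\subsection{Effect of the Mixing}
Write $\bG_{[k]}$ and $\bU_{[k]}$ for the first $k$ columns of $\bG$ and $\bU$. For a $p\times q$ matrix, $\sigma_{\min}$ denotes the smallest of its $\min(p,q)$ singular values. Define
\begin{equation}
d\triangleq\lceil N/\ell^2\rceil,\qquad\gamma\triangleq1/(88\ell^2).
\end{equation}
By \eqref{eqEll}, $N^{1/3}\le d\le2N/\ell^2$.

Two tools are needed. The first is a complex version of \cite[Proposition 3.1]{BC}, whose idea goes back to \cite{SST}. We include a short proof.

\begin{lem}\label{lemGauss}
Let $\bY\in\mathbb{C}^{(q+d)\times q}$ be a fixed matrix plus a matrix of independent $\mathcal{CN}(0,1)$ entries. Then
\begin{equation}
\Pr\Big\{\sigma_{\min}(\bY)\le\frac{d}{2e\sqrt{q+d}}\Big\}\le4^{-d}.
\end{equation}
\end{lem}
\begin{IEEEproof}
For a unit vector $\bv$, let $f(\bv)=\bv^H(\bY^H\bY)^{-1}\bv$. Then $1/f(\bv)$ is the squared distance from $\bY\bv$ to the image of $\bv^\perp$ under $\bY$. The restriction of $\bY$ to $\bv^\perp$ is independent of $\bY\bv$. Given this restriction, $1/f(\bv)$ is the squared norm of a shifted standard Gaussian vector in $\mathbb{C}^{d+1}$. A shift increases this norm stochastically, so
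\[
\mathbb{E}f(\bv)^d\le\int_0^\infty x^{-d}\,\frac{x^de^{-x}}{d!}\,dx=\frac1{d!}.
\]
Now let $\bv$ be uniform on the unit sphere and independent of $\bY$. If $\bw$ is a right singular vector for $\sigma_{\min}(\bY)$, then $f(\bv)\ge\sigma_{\min}^{-2}|\bw^H\bv|^2$. Moreover, $\mathbb{E}_{\bv}|\bw^H\bv|^{2d}=1/\binom{q+d-1}{d}$. Hence
\[
\mathbb{E}\,\sigma_{\min}^{-2d}\le\frac1{d!}\binom{q+d-1}{d}\le\Big(\frac{e^2(q+d)}{d^2}\Big)^d,
\]
and Markov's inequality completes the proof.
\end{IEEEproof}

The second tool is the spectrum universality theorem of Brailovskaya and van Handel. It was applied to sparse subspace embeddings in \cite{CDDR}, and we use it in the same way.

\begin{lem}[from \cite{BvH}]\label{lemBvH}
Let $\bZ=\bZ_0+\sum_i\bZ_i$ be of order $n\ge2$. Here $\bZ_0$ is a fixed Hermitian matrix, and the finitely many $\bZ_i$ are independent, centered and Hermitian, with $\|\bZ_i\|\le\zeta$. Let $\bZ'$ be a Hermitian Gaussian matrix whose entries have the same mean and covariance. Put
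\[
\sigma^2=\|\mathbb{E}(\bZ-\bZ_0)^2\|,\quad
\sigma_*^2=\sup_{\bv,\bw}\mathbb{E}|\bv^H(\bZ-\bZ_0)\bw|^2,
\]
where $\bv,\bw$ are unit vectors. For $t\ge0$, with probability at least $1-ne^{-t}$, the Hausdorff distance between the spectra of $\bZ$ and $\bZ'$ is at most
\begin{equation}\label{eqBvH}
C\big(\sigma_*t^{1/2}+\zeta^{1/3}\sigma^{2/3}t^{2/3}+\zeta t\big),
\end{equation}
where $C$ is an absolute constant.
\end{lem}

\begin{lem}\label{lemMix}
With probability $1-O(1/N)$, we have $\|\bG-\bI\|\le1/2$ and
\begin{equation}\label{eqMix}
\sigma_{\min}\big(\bU_{[r]}^H\bG_{[k]}\big)\ge\gamma
\end{equation}
for all $1\le r,k\le N$ with $|r-k|=d$.
\end{lem}
\begin{IEEEproof}
Fix $(r,k)$. Let $\bY$ be $\bU_{[r]}^H\bG_{[k]}$ or its Hermitian transpose, whichever is tall.

First let $\bOm$ be Gaussian. \emph{Lemma \ref{lemGauss}} applies to $8\sqrt N\,\bY$. Except with probability $4^{-d}$, it gives
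\begin{equation}\label{eqTwoGamma}
\sigma_{\min}(\bY)\ge\frac{d}{16eN}\ge2\gamma .
\end{equation}
The standard Gaussian norm bound \cite{DS}, applied to the real and imaginary parts, gives $\|\bOm\|\le3$ except with probability exponentially small in $N$.

Now let $\bOm$ be sparse, and consider
\[
\bZ=\begin{bmatrix}2\gamma\bI&\bY\\ \bY^H&\bO\end{bmatrix}.
\]
Its eigenvalues are $2\gamma$ and $\gamma\pm\sqrt{\gamma^2+\sigma_i(\bY)^2}$. Each entry of $\bOm$ contributes one independent summand, of norm at most $\varrho^{-1/2}$. The sparse and Gaussian entries have the same first and second moments. Therefore $\bZ'$ is the same matrix built from a Gaussian $\bOm$, and we have $\sigma\le1$ and $\sigma_*\le N^{-1/2}\le\varrho^{-1/2}$.

Take $t=3\ln N\le3\ell$. Then \eqref{eqBvH} is $O(C_0^{-1/6}\ell^{-2})$, which is at most $\gamma/5$ for large $C_0$. Under \eqref{eqTwoGamma}, all eigenvalues of $\bZ'$ have modulus at least $(\sqrt5-1)\gamma>6\gamma/5$. Hence, except with probability $4^{-d}+2N^{-2}$, all eigenvalues of $\bZ$ have modulus at least $\gamma$. This implies \eqref{eqMix}. The same comparison for $\left[\begin{smallmatrix}\bO&\bOm\\ \bOm^H&\bO\end{smallmatrix}\right]$ gives $\|\bOm\|\le4$.

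In both cases, a union bound over at most $2N$ pairs $(r,k)$ finishes the proof, since $d\ge N^{1/3}$.
\end{IEEEproof}

\subsection{Splitting of the Condition Number}

\begin{thm}\label{thmSplit}
Let $\bA$ be positive definite and let \eqref{eqEll} hold. With probability $1-O(1/\ell)$, the pivots satisfy
\[
\sum_{j=1}^J\log_2\kappa(\bS_j)\le\log_2\kappa+O(\sqrt\ell\log\ell).
\]
With probability $1-O(1/N)$, the same bound holds with $2\log_2\kappa$ in place of $\log_2\kappa$.
\end{thm}
\begin{IEEEproof}
Assume the event of \emph{Lemma \ref{lemMix}}, so that the singular values of $\bG$ lie in $[\frac12,\frac32]$. Extend the eigenvalues by $\lambda_n=\lambda_0$ for $n<0$ and $\lambda_n=\lambda_{N-1}$ for $n\ge N$. There are three steps.

In the first step, we show that
\begin{equation}\label{eqLow}
\lambda_{\min}(\bS_j)\ge\gamma^2\lambda_{k_j+d}.
\end{equation}
Let $k=k_j$. The matrix $\bS_j^{-1}$ is a principal block of $(\bG_{[k]}^H\bA\bG_{[k]})^{-1}$, so it suffices to bound $\bG_{[k]}^H\bA\bG_{[k]}$ from below. If $k+d\le N$, use $\bA\succeq\lambda_{k+d}\bU_{[k+d]}\bU_{[k+d]}^H$ together with \eqref{eqMix}. Otherwise, use $\bG_{[k]}^H\bA\bG_{[k]}\succeq\frac14\lambda_{N-1}\bI$.

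In the second step, we show that
\begin{equation}\label{eqUp}
\lambda_{\max}(\bS_j)\le6\gamma^{-2}\lambda_{k_{j-1}-d}.
\end{equation}
Let $k=k_{j-1}$. It suffices to bound $\|\bQ/k\|$. If $k\le d$, then $\|\bQ/k\|\le\|\bQ\|\le\frac94\lambda_0$. If $k>d$, write $\bG=[\bG_{[k]},\bG']$ and take a unit vector $\by$. By \eqref{eqMix}, the wide system
\[
\bU_{[k-d]}^H\bG_{[k]}\,\bx=-\bU_{[k-d]}^H\bG'\by
\]
has a solution with $\|\bx\|\le3/(2\gamma)$. The vector $\bz=\bG_{[k]}\bx+\bG'\by$ is orthogonal to the first $k-d$ eigenvectors. By \eqref{eqVar},
\[
\by^H(\bQ/k)\by\le\bz^H\bA\bz\le\lambda_{k-d}\cdot\frac94\Big(1+\frac9{4\gamma^2}\Big),
\]
which gives \eqref{eqUp}.

In the last step, we add the logarithms of these bounds over $j$:
\begin{equation}\label{eqTel}
\sum_{j=1}^J\log_2\kappa(\bS_j)\le\log_2\kappa+J\log_2\frac6{\gamma^4}+\Delta,
\end{equation}
where
\[
\Delta\triangleq\sum_{j=1}^{J-1}\log_2\frac{\lambda_{k_j-d}}{\lambda_{k_j+d}}.
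\]
The middle term of \eqref{eqTel} is $O(\sqrt\ell\log\ell)$. Since $2d/K\le4\ell^{-3/2}<1$, the windows $[k_j-d,k_j+d]$ in $\Delta$ are disjoint. So $\Delta\le\log_2\kappa$, which proves the second claim.

Each $k\in\{1,\dots,N-1\}$ is a cut with probability $1/K$. Each ratio $\lambda_n/\lambda_{n+1}$ is a factor of $\lambda_{k-d}/\lambda_{k+d}$ for at most $2d$ values of $k$. Therefore
\[
\mathbb{E}\Delta\le\frac{2d}{K}\log_2\kappa\le\frac4{\sqrt\ell}.
\]
By Markov's inequality, $\Delta\le\sqrt\ell$ except with probability $4/\ell$. This proves the first claim.
\end{IEEEproof}

The margin $d$ is essential to this argument. With $d=0$, the matrices in \eqref{eqMix} would be square, and every cut would lose a power of $N$. The resulting term $J\log N$ would be no better than the hybrid in Table \ref{tab}. The margin reduces the loss to a power of $\ell$, and the random position of the cuts makes the overlap $\Delta$ negligible.

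\section{Power Iteration-Assisted Implementation of RR-$K$R}\label{secIV}
To benefit from \emph{Theorem \ref{thmSplit}}, each pivot must be inverted in about $\frac12\log_2\kappa(\bS_j)$ rounds, without knowledge of its spectrum. Scaling by the trace may add on the order of $\log N$ rounds per pivot, which is too much. The routine below has an overhead of only $O(\log\ell)$ rounds.

\subsection{The Proposed Approach}
The updates \eqref{eqR} are carried out in the basis $\bG$, by the recursion of \cite{Strassen,Sanders}. Let $\bM$ be a positive definite matrix whose indices form a run of consecutive groups. If there is one group, $\Inv(\bM)$ calls \textbf{Algorithm \ref{algLeaf}}. Otherwise, the groups are divided as evenly as possible into a first and a second part, and we compute
\begin{equation}\label{eqRec}
\begin{gathered}
\bX_1=\Inv(\bM_{11}),\qquad \bY=\bX_1\bM_{12},\\
\bX_2=\Inv(\bM_{22}-\bM_{12}^H\bY),\qquad \bV=\bY\bX_2,\\
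\Inv(\bM)=\begin{bmatrix}\bX_1+\bV\bY^H&-\bV\\-\bV^H&\bX_2\end{bmatrix}.
\end{gathered}
\end{equation}
The recursion tree has $J$ leaves and $J-1$ internal nodes. \textbf{Algorithm \ref{algMain}} summarizes the method.

\begin{algorithm}[t]
\caption{RR-$K$R}\label{algMain}
\begin{algorithmic}[1]
\REQUIRE Positive definite $\bA$ with $\Tr\bA=1$, and $\ell$ as in \eqref{eqEll};
\STATE Draw $\bG$ and the cuts as in Section \ref{secMix};
\STATE Form $\bQ=\bG^H\bA\bG$;
\STATE Compute $\Inv(\bQ)$ by \eqref{eqRec}, with tolerance $\tau=2^{-3\ell}$ at the leaves;
\RETURN $\bX=\bG\,\Inv(\bQ)\,\bG^H$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Iterative inversion of one pivot}\label{algLeaf}
\begin{algorithmic}[1]
\REQUIRE Positive definite $\bS$ of order $n\le N$, and $0<\tau\le\frac12$;
\STATE Set $h=\lceil\log_2\log_2(2N/\tau)\rceil$ and $\bP=\bS/\Tr\bS$;
\STATE Repeat $\bP\leftarrow\bP^2/\Tr\bP^2$ for $h$ steps, and set $\mu=4\Tr(\bS\bP)$;
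\STATE From $\bC_0=\bI-\bS/\mu$, $\bF_0=\bI$ and $\bX_0=\bO$, iterate
\begin{gather*}
\bC_{t+1}=(2\bC_t-\bI)^2,\qquad \bF_{t+1}=\bF_t\bC_t,\\
\bX_{t+1}=\bX_t+4^t\bF_t^2;
\end{gather*}
\STATE Whenever $t$ is a positive multiple of $h$, start a trial in parallel with Step 3: copy $(\bX,\bF)=(\bX_t,\bF_t)$ and repeat $(\bX,\bF)\leftarrow(\bX+\bX\bF,\bF^2)$ for $h$ steps;
\RETURN $\bX/\mu$ from the first trial that ends with $\|\bF\|_\mathrm{F}\le\tau$.
\end{algorithmic}
\end{algorithm}

In \textbf{Algorithm \ref{algLeaf}}, Step 2 is a power iteration by repeated squaring. Step 3 is a Chebyshev acceleration in the spirit of \cite{PanSchreiber}. Its residual is a Fej\'er kernel, which requires no lower bound on the spectrum. Step 4 is the ordinary Schulz iteration.

\subsection{Convergence of the Proposed Approach}

\begin{lem}\label{lemLeaf}
\textbf{Algorithm \ref{algLeaf}} stops within $\frac12\log_2\kappa(\bS)+O(h)$ rounds, each with $O(1)$ products of order $n$. Its output is $(\bS+\bE)^{-1}$ for some $\bE$ with $\bO\preceq\bE\preceq2\tau\bS$.
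\end{lem}
\begin{IEEEproof}
Let $p=2^h\ge\log_2N$. After Step 2, $\bP=\bS^p/\Tr\bS^p$. The power mean inequality gives
\[
\|\bS\|\ge\frac{\Tr\bS^{p+1}}{\Tr\bS^p}\ge\Big(\frac{\Tr\bS^p}{n}\Big)^{1/p}\ge\frac{\|\bS\|}2 .
\]
Thus $2\|\bS\|\le\mu\le4\|\bS\|$.

All iterates are polynomials in $\bS$. Consider an eigenvalue $x=\sin^2\theta$ of $\bS/\mu$, and let $c_t$ and $f_t$ be the corresponding eigenvalues of $\bC_t$ and $\bF_t$. By induction,
\begin{equation}\label{eqFejer}
c_t=\cos^2(2^t\theta),\qquad f_t=\frac{\sin^2(2^t\theta)}{4^tx}\in[0,1].
\end{equation}
Hence $f_t-f_{t+1}=f_t(1-c_t)=4^txf_t^2$. Summing over $t$ gives $\bF_t=\bI-\bS\bX_t/\mu$. Each step of a trial preserves this identity and keeps $\bF\succeq\bO$.

By \eqref{eqFejer}, $\|\bF_t\|\le4^{1-t}\kappa(\bS)$. This is at most $1/2$ once $t\ge\frac12\log_2\kappa(\bS)+\frac32$. The next trial starts within $h$ steps, and it ends with
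\[
\|\bF\|_\mathrm{F}\le\sqrt N\,2^{-2^h}\le\tau/2 .
\]
At most two trials are active at any time, so the bound on the rounds and products follows. Whenever a trial is accepted, $\bO\preceq\bF\preceq\tau\bI$. The inverse of the output is then $\bS(\bI-\bF)^{-1}$, which lies between $\bS$ and $(1+2\tau)\bS$.
\end{IEEEproof}

Stopping the iteration is therefore itself a small regularization of the pivot. The next lemma shows that the recursion does not amplify it.

\begin{lem}\label{lemBack}
On the event of \emph{Lemma \ref{lemMix}}, the output of \textbf{Algorithm \ref{algMain}} satisfies \eqref{eqGoal}. The matrix $\widehat\bS_j$ passed to the $j$th leaf satisfies $\bS_j\preceq\widehat\bS_j\preceq2\bS_j$.
\end{lem}
\begin{IEEEproof}
We claim that, for positive definite $\bM$,
\begin{equation}\label{eqBack}
\Inv(\bM)=(\bM+\bE)^{-1},
\end{equation}
where $\bE$ is block diagonal and its blocks $\bE_j$ are those produced by \emph{Lemma \ref{lemLeaf}}. We also claim that $\widehat\bS_j+\bE_j$ is the corresponding pivot of $\bM+\bE$.

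Both claims hold at a leaf. At an internal node, induction gives $\bX_1=(\bM_{11}+\bE')^{-1}\preceq\bM_{11}^{-1}$. The second call thus receives a positive definite matrix, and
\[
\bX_2=\big(\bM_{22}+\bE''-\bM_{12}^H(\bM_{11}+\bE')^{-1}\bM_{12}\big)^{-1}.
\]
So \eqref{eqRec} is the exact block inversion formula for $\bM+(\bE'\oplus\bE'')$, and both claims follow.

Take $\bM=\bQ$. Then $\widehat\bS_j$ is the $j$th pivot of $\bQ+(\bE_1\oplus\dots\oplus\bE_{j-1}\oplus\bO)$. It is bounded by the $j$th diagonal block of $\bQ$, and hence by $\frac94\bI$. It follows that
\[
\bO\preceq\bE\preceq\tfrac92\tau\bI\preceq2^{-\ell-2}\bI\preceq\bQ .
\]
Monotonicity and homogeneity of the pivots give $\bS_j\preceq\widehat\bS_j\preceq2\bS_j$.

Finally, \eqref{eqBack} gives $\bX=(\bA+\bD)^{-1}$, where $\bD=\bG^{-H}\bE\bG^{-1}$ satisfies $\bO\preceq\bD\preceq18\tau\bI$. Therefore
$\|\bI-\bA\bX\|=\|\bD\bX\|\le18\tau2^\ell\le2^{-\ell}\le\epsilon$.
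\end{IEEEproof}

\subsection{Scalability Analysis for RR-$K$R}
We can now state the main result.

\begin{thm}\label{thmMain}
Let $\bA$ be positive definite and let \eqref{eqEll} hold. With probability $1-O(1/\ell)$, \textbf{Algorithm \ref{algMain}} has all of the following properties.
\begin{itemize}
\item[a)] Its output satisfies $\|\bI-\bA\bX\|\le\epsilon$.
\item[b)] It uses at most $\frac12\log_2\kappa+O(\sqrt\ell\log\ell)$ rounds, each of depth $O(\log N)$.
\item[c)] Its work is $O(N^\omega)$.
\item[d)] With classical matrix products, its number of complex multiplications is at most
\begin{equation}\label{eqCount}
\tfrac12N^3+O\big(N^3/\sqrt\ell+N^2\ell^{16}\big).
\end{equation}
This is $(\frac12+o(1))N^3$ if $\ell=o(N^{1/16})$.
\end{itemize}
If the coefficient $\frac12$ in b) is replaced by $1$, the probability is $1-O(1/N)$.
\end{thm}
\begin{IEEEproof}
Assume the event of \emph{Lemma \ref{lemMix}} and the relevant bound of \emph{Theorem \ref{thmSplit}}. Statement a) is \emph{Lemma \ref{lemBack}}. We count the costs of the three parts of the algorithm.

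\emph{Leaves.} By \emph{Lemma \ref{lemBack}}, $\kappa(\widehat\bS_j)\le2\kappa(\bS_j)$. Since $h=O(\log\ell)$, \emph{Lemma \ref{lemLeaf}} bounds the number of rounds at all leaves by
\[
\tfrac12\sum_{j=1}^J\log_2\kappa(\bS_j)+O(J\log\ell).
\]
By \emph{Theorem \ref{thmSplit}}, this is within the claimed bound, and in particular it is $O(\ell)$. Each such round costs $O(K^\omega)$. The total work at the leaves is thus
\begin{equation}\label{eqLeafWork}
O(\ell K^\omega)=O\big(N^\omega\ell^{1-\omega/2}\big).
\end{equation}

\emph{Internal nodes.} Each node has four products, which adds $O(\sqrt\ell)$ rounds in all. At level $i$ there are at most $2^i$ internal nodes, of order $O(N/2^i)$. Their work sums to $O(N^\omega)$.

For the classical count, let the two parts of a node have orders $n_1$ and $n_2$. The products $\bM_{12}^H\bY$ and $\bV\bY^H$ are Hermitian, so only one triangle of each is computed. The node then uses
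\[
\tfrac32n_1n_2(n_1+n_2)+n_1n_2=\psi(n_1+n_2)-\psi(n_1)-\psi(n_2)
\]
multiplications, where $\psi(n)=(n^3+n^2)/2$. The sum over the tree telescopes to at most $\psi(N)$.

\emph{Mixing.} There are four products with $\bG$ or $\bG^H$, which take four rounds and $O(N^\omega)$ work. In the sparse case, Chebyshev's inequality shows that $\bOm$ has at most $2N\varrho$ nonzero entries with probability $1-O(1/N)$. The classical cost is then $O(N^2\varrho)$. The same bound holds in the dense case, where $\varrho>N$.

Adding the three parts proves b), c) and d).
\end{IEEEproof}

By \eqref{eqLeafWork}, all iterations together cost $o(N^\omega)$, a vanishing fraction of one full matrix product. Also, $\ell$ enters only the lower-order terms, so a rough upper bound on $\log\kappa$ is enough.

\begin{cor}\label{corZF}
Fix $c>0$. Let $\bH\in\mathbb{C}^{N\times M}$ have rank $N$, with $M=O(N)$ and $\kappa(\bH\bH^H)/\epsilon\le N^c$. With probability $1-O(1/N)$, a matrix $\bW$ with $\|\bI-\bH\bW\|\le\epsilon$ is computed with work $O(N^\omega)$ and depth $O(\log^2N)$. The constants may depend on $c$ and on the bound for $M/N$.
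\end{cor}
\begin{IEEEproof}
For large $N$, the choice $\ell=\lceil(c+1)\log_2N\rceil$ satisfies \eqref{eqEll}. Apply \emph{Theorem \ref{thmMain}} to the normalized Gram matrix. Forming $\bH\bH^H$ and $\bW$ takes $O(1)$ further rounds and $O(N^\omega)$ work.
\end{IEEEproof}

The case $M=N$ covers every polynomially conditioned square matrix. For example, a square i.i.d.\ Rayleigh channel has $\kappa\le N^2\log N$ with probability tending to one \cite{Edelman}. Its Gram matrix is then inverted to inverse-polynomial accuracy in at most $(1+o(1))\log_2N$ rounds and $(\frac12+o(1))N^3$ multiplications.

\subsection{Finite Precision}\label{secBits}
The bounds on rounds and on the order of the work do not depend on exact arithmetic. Following \cite{Bailey,Sanders}, we add one correction step to each internal node.

\begin{thm}\label{thmBits}
There are absolute constants $C_1$ and $C_2$ with the following property. Run \textbf{Algorithm \ref{algMain}} with $\tau=2^{-C_1\ell}$, and let each internal node replace its output $\bX$ by $2\bX-\bX\bM\bX$. Round $\bA$, $\bG$ and the result of every matrix or scalar operation to $C_2\ell$ fractional bits, symmetrizing the matrices that should be Hermitian. Then a), b) and c) of \emph{Theorem \ref{thmMain}} remain valid, and on the same event all stored numbers have $O(\ell)$ bits.
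\end{thm}
\begin{IEEEproof}
Each rounding error has norm at most $u=O(N2^{-C_2\ell})$. We choose $C_1$ first and $C_2$ afterwards. Rounding $\bA$ and $\bG$ changes the estimates of Section \ref{secIII} only in their constants. Let $\phi=2^{\ell+6}\tau$. Call $\bM$ \emph{admissible} if $2^{-\ell-4}\bI\preceq\bM\preceq9\bI$. Every Hermitian matrix within a factor $2$ of a principal block of some $\bQ/k$, in the order $\preceq$, is admissible.

\emph{Leaves.} Let $\bS$ be admissible. In this part, constants may depend on $C_1$ but not on $C_2$. After $i$ squarings, the computed $\bP$ is a positive multiple of $\bS^{2^i}$, up to a relative error $\delta_i$ in norm. Its trace is close to $1$, so its norm is at least $1/(2N)$. Hence $\delta_{i+1}\le2\delta_i+\delta_i^2+O(N^2u)$ and $\delta_h\le2^{O(\ell)}u$. For large $C_2$, the computed $\mu$ thus lies in $[\|\bS\|,8\|\bS\|]$.

Compare Steps 3 and 4 with an exact run that uses this $\mu$. As in \emph{Lemma \ref{lemLeaf}}, an exact trial ends with $\|\bF\|_\mathrm{F}\le\tau/2$ within $\frac12\log_2\kappa(\bS)+O(h)=O(\ell)$ steps. Until then, $\|\bC_t\|$ and $\|\bF\|$ are at most $1$, while $\|\bX\|$ and $4^t$ are at most $2^{O(\ell)}$.

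In one step, the errors in $\bC$ and $\bF$ grow by at most a constant factor, plus $O(u)$. The error in $\bX$ grows by at most a constant factor, plus $2^{O(\ell)}$ times the sum of $u$ and the error in $\bF$. All errors therefore stay below $2^{O(\ell)}u$. So the computed run stops no later than that trial, and any trial it accepts has exact residual at most $2\tau$. Its output differs from $\bS^{-1}$ by at most $2\tau\|\bS^{-1}\|+2^{O(\ell)}u\le\phi$.

\emph{Internal nodes.} In this part, constants are absolute. The \emph{ideal input} of a node is the block of some $\bQ/k$ that it would receive under exact elimination. Give the root level $1$. We prove the following by induction from the leaves. If the input $\bM$ of a node at level $i$ is within a factor $(1+2^{-\ell})^i$ of the ideal one, then the corresponding statement holds for all its descendants, and its output is within $\phi$ of $\bM^{-1}$. There are at most $\ell$ levels, so all these factors are below $2$ and all such inputs are admissible.

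The block $\bM_{11}$ inherits the hypothesis, so $\|\bX_1-\bM_{11}^{-1}\|\le\phi$. The input of the second call therefore differs from the Schur complement of $\bM$ by $O(\phi)$. That complement has smallest eigenvalue at least $2^{-\ell-4}$. For large $C_1$, the relative error is thus at most $2^{-\ell-1}$, and by monotonicity the second call satisfies the hypothesis too.

It follows that $\bX_2$ differs from the inverse of that complement by $O(2^{2\ell}\phi)$. Since $\|\bY\|$ and $\|\bX_2\|$ are $O(2^\ell)$, the matrix $\bX$ assembled in \eqref{eqRec} has error $O(2^{4\ell}\phi)$. The correction step satisfies
\[
\bM^{-1}-(2\bX-\bX\bM\bX)=(\bM^{-1}-\bX)\bM(\bM^{-1}-\bX).
\]
It leaves an error $O(2^{8\ell}\phi^2+2^\ell u)$, which is at most $\phi$ for large $C_1$ and $C_2$. This completes the induction.

The root satisfies the hypothesis, because its input is $\bQ$ up to an error $O(u)$. Hence each leaf receives a matrix with condition number at most $4\kappa(\bS_j)$, and b) and c) follow as before. The final error in $\bA^{-1}$ is $O(\phi)+2^{O(\ell)}u\le2^{-\ell}$, which gives a). All stored numbers have modulus at most $2^{O(\ell)}$.
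\end{IEEEproof}

\section{Optimality Study and Discussion}\label{secV}

\subsection{Number of Rounds}
A fixed polynomial that approximates $1/x$ on $[1/\kappa,1]$ with relative error $1/2$ needs degree of order $\sqrt\kappa$. Related bounds hold for matrix-vector queries \cite{DEM}. These facts do not cover RR-$K$R, which extracts blocks of the matrix and adapts its coefficients to the data. We therefore use a wider model.

A \emph{$(T,s,b)$-scheme} is a family of at most $2^b$ division-free arithmetic circuits, each with at most $T$ layers of multiplications. Linear operations with constant coefficients are free, and the work is unlimited. The inputs are the real and imaginary parts of $\bA$, together with $s$ further real numbers. These numbers, and the choice of the circuit, may be \emph{arbitrary} functions of $\bA$. They can supply norms, eigenvalues, reciprocals or stopping times at no cost. A randomized scheme is a probability distribution over such schemes. No trace normalization is imposed in this subsection.

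\begin{thm}\label{thmLower}
Let $\bar\kappa\ge2^{13}$ and $N\ge(s+b+1)\sqrt{\bar\kappa}\log_2\bar\kappa$. Suppose that a randomized $(T,s,b)$-scheme achieves $\|\bI-\bA\bX\|\le1/2$ with probability at least $1/2$ for every positive definite $\bA$ of order $N$ with $\kappa(\bA)\le\bar\kappa$. Then
\begin{equation}
T\ge\tfrac12\log_2\bar\kappa-O(\log\log\bar\kappa).
\end{equation}
\end{thm}
\begin{IEEEproof}
We use Warren's theorem \cite{Warren}: $p$ real polynomials of degree at most $D$ in $v\le p$ variables take at most $(4eDp/v)^v$ sign patterns in $\{\pm1\}^p$.

Let $g=\lfloor\frac12\log_2(\bar\kappa/32)\rfloor\ge4$, $n=2^g$ and $m=\lfloor N/n\rfloor$. The hypothesis gives $m\ge g(s+b+1)$. Let $\mathbf\Pi$ be the lower shift matrix of order $n$. For $x=\cos\theta$ with $\pi/4<\theta<\pi/2$, put
\[
\bL=\bI-2x\mathbf\Pi+\mathbf\Pi^2,\qquad\bA_x=\bL^T\bL .
\]
The generating function of the Chebyshev polynomials of the second kind gives
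\[
\bL^{-1}=\sum_{k=1}^{n}\frac{\sin k\theta}{\sin\theta}\,\mathbf\Pi^{k-1}.
\]
Thus $\|\bL\|\le4$ and $\|\bL^{-1}\|\le\sqrt2\,n$, so the spectrum of $\bA_x$ lies in $[1/(2n^2),16]$. Since $\bL$ is unit lower triangular, $\bA_x^{-1}$ has the same first column as $\bL^{-1}$. Its $k$th entry is $\sin k\theta/\sin\theta$.

Choose $\theta/\pi$ with the binary expansion $0.01y_3\cdots y_g1$. For $3\le i\le g$, the integer part of $2^i\theta/\pi$ has the parity of $y_i$. Its fractional part is at distance at least $2^{i-g-1}$ from $0$ and $1$. Hence entry $(2^i,1)$ of $\bA_x^{-1}$ has sign $(-1)^{y_i}$ and modulus at least $1/n$.

Consider the matrices $\bA=\bA_{x_1}\oplus\dots\oplus\bA_{x_m}\oplus\bI$ of order $N$, for all choices of the $p=(g-2)m$ free bits. Each has $\kappa(\bA)\le32n^2\le\bar\kappa$. The signs of $p$ fixed entries of $\bA^{-1}$ determine $\bA$. By averaging, some deterministic scheme succeeds on at least $2^{p-1}$ of these matrices.

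Append $q=\lceil\log_2(3g+2)\rceil$ Schulz steps to each of its circuits. On every successful input, we then have $\|\bX-\bA^{-1}\|\le2n^22^{-3g-2}=1/(2n)$. So the real parts of the $p$ selected entries have the correct signs. In each circuit, they are polynomials of degree at most $D=2^{T+2q+1}$ in $x_1,\dots,x_m$ and the $s$ further inputs. Since $m+s\le p\le gm$, Warren's theorem gives
\[
2^{(g-2)m-1}\le2^b(4eDg)^{m+s}.
\]
With $b+1\le m$ and $s\le m/g$, we obtain $\log_2(4eDg)\ge g-4$. Therefore $T\ge g-O(\log g)$.
\end{IEEEproof}

RR-$K$R, cut off at the bound in \emph{Theorem \ref{thmMain}}~b), is a randomized scheme with $s,b=O(\sqrt\ell\log\ell)$. Its further inputs are the reciprocals of the traces and of the numbers $\mu$. Its circuit is determined by the $J$ stopping times. Consequently, for $\bar\kappa=N^a$ with fixed $0<a<2$ and $\epsilon\ge N^{-O(1)}$, it attains $(\frac12+o(1))\log_2\bar\kappa$ rounds, and no scheme with $s+b=N^{o(1)}$ has a smaller leading coefficient.

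Some restriction of this kind is necessary. If the coefficients of the characteristic polynomial, divided by the determinant, are supplied, the Cayley--Hamilton theorem gives the inverse in $\log_2N+O(1)$ rounds.

\subsection{Work}
The classical reduction of multiplication to inversion applies even to well-conditioned matrices. Let $\|\bP_1\|,\|\bP_2\|\le1$ and $t=\epsilon^{1/4}\le1/4$. The matrix
\[
\begin{bmatrix}\bI&t\bP_1&\bO\\ t\bP_1^H&\bI&t\bP_2\\ \bO&t\bP_2^H&\bI\end{bmatrix}
\]
is positive definite, with condition number at most $3$. By the Neumann series, the upper right block of its inverse is $t^2\bP_1\bP_2+O(t^4)$. An inverse satisfying \eqref{eqGoal} thus yields $\bP_1\bP_2$ to accuracy $O(\sqrt\epsilon)$. The order of the work in \emph{Theorem \ref{thmMain}} can therefore be improved only together with that of approximate matrix multiplication.

\subsection{Scope of the Results}
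The results are asymptotic, and no simulations are reported. The constants and the exponent $16$ have not been optimized. At present array sizes, the rule of Section \ref{secMix} selects a dense mixing matrix, which costs four full products, and the term $\sqrt\ell\log\ell$ is not negligible. We make no claim about latency on current hardware.

\section{Conclusion}\label{secVI}
This paper has shown that repeated random low-rank regularization divides the condition number of a positive definite matrix among small pivots, with almost no loss. Under \eqref{eqEll} and with probability $1-O(1/\ell)$, the resulting method needs at most $\frac12\log_2\kappa+O(\sqrt\ell\log\ell)$ rounds and the work of a constant number of matrix products. For polynomially conditioned channels, the depth of iterative inversion and the work of direct inversion are thus attained together. Two questions remain open: whether the mixing can be made deterministic, and whether depth $O(\log^2N)$ and work $O(N^\omega)$ can be attained with no bound on the condition number.

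\end{document}
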